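\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage[noadjust]{cite}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Convergence Conditions and Subharmonic Limits in Learning Model Predictive Control for Periodic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We study the learning model predictive controller of Scianca, Rosolia and Borrelli for tasks of period $P$. For linear systems, its open-loop and closed-loop costs are known to agree if the closed loop becomes exactly periodic in finite time. We replace this hypothesis by conditions on the problem data. We assume compact convex constraints, a nonnegative strictly convex stage cost, and either linear dynamics or nonlinear dynamics with convex transition sets and an input-independent cost. If any two admissible states can be joined within the horizon at Lipschitz cost, the closed loop is asymptotically $qP$-periodic for some integer $q$, and the open-loop cost tends to the closed-loop cost of $q$ periods. Every $q$ occurs, but $q=1$ when the initial trajectory costs at most twice the optimum, and the factor two is sharp. If moreover the transition sets are polytopes and the cost is differentiable, the closed loop converges to a single orbit. Without reachability the cost identity can fail. For polytopic problems it is restored, at any horizon $N<P$, by adding a large constant to the cost.
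\end{abstract}

\section{Introduction}

Many plants run without interruption under conditions that recur, such as daily prices or the cycle of a machine. The data recorded in one cycle can then be used to improve the next. Iterative learning control does this when the plant is reset between executions~\cite{bristow}, and repetitive control does it when there is no reset~\cite{hillerstrom}. Both usually need a reference to track.

Economic Model Predictive Control (MPC) optimizes a performance index directly. Guarantees for periodic operation are available when the terminal conditions are built on a known optimal orbit~\cite{zanon,mair}, when a whole periodic orbit is optimized online~\cite{kohler}, or, without terminal conditions, when the horizon is long enough~\cite{muller,schwenkel}.

Learning MPC (LMPC) builds its terminal conditions from recorded data~\cite{rosolia}. For tasks with resets, Rosolia et al.~\cite{licq} show that fixed points of linear-quadratic LMPC are optimal under a constraint qualification. Long et al.~\cite{long} characterize the limit of a related economic scheme, provided that it exists.

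The closest work is that of Scianca, Rosolia and Borrelli~\cite{scianca}, who introduced LMPC for $P$-periodic tasks without resets, with a horizon $N$ shorter than $P$. They prove recursive feasibility and monotonicity of the open-loop cost. Their main result~\cite[Theorem~3]{scianca} concerns linear systems with strictly convex cost: \emph{if} the closed loop is exactly $P$-periodic after a finite time, then the open-loop cost equals the closed-loop cost of one period. This hypothesis cannot be checked beforehand, and it fails even for a scalar integrator (Remark~\ref{rem:scope}). Nor can it simply be weakened to asymptotic convergence, since the statement then becomes false (Section~\ref{sec:failure}).

In this work we analyze the same controller without assuming that it converges. Under the convexity, compactness and sign assumptions of Section~\ref{sec:problem}, which also allow the nonlinear dynamics of~\cite{scianca}, we prove the following.
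\begin{itemize}
\item Predictions and closed loop agree asymptotically, and the limiting open-loop cost bounds the closed-loop cost per period (Theorem~\ref{th:general}). The identity of~\cite{scianca} follows.
\item If admissible states can be joined in $N$ steps at Lipschitz cost, the closed loop is asymptotically $qP$-periodic and the cost identity holds over $q$ periods. A value $q\ge2$ requires an initial cost above $q$ times the optimum (Theorem~\ref{th:main}). This threshold is sharp for every $q\ge2$.
\item If in addition the problem is polytopic, with a differentiable plus piecewise affine cost, the closed loop converges to one orbit (Theorem~\ref{th:conv}). Here a large constant in the cost can replace reachability, and then $q=1$.
\item With a strongly convex cost and Lipschitz reachability in at most $N/4$ steps, the long-run average cost is within $O(N^{-2})$ of the optimum, with a constant that does not involve $P$ (Theorem~\ref{th:gap}). The exponent is sharp.
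\end{itemize}

If only the latest cycle were stored, the controller would be a block coordinate method with constraints that couple the blocks. The classical theory needs separable constraints~\cite{tseng}, and even for smooth convex costs the iterates need not converge~\cite{bolte}. LMPC has the further difficulty that its safe set keeps growing. We first show that the terminal weights settle on a single lag, and then prove convergence for that lag.

\section{Problem definition}\label{sec:problem}

Consider the system
\begin{equation*}
x_{t+1}=f_t(x_t,u_t),\qquad x_t\in{\cal X}_t,\quad u_t\in{\cal U}_t,
\end{equation*}
with stage cost $h_t$. All data are $P$-periodic, and $t\bmod P$ is the \emph{phase} of $t$. We write $z$ for the argument of $h_t$, which is either $(x,u)$ or $x$. The \emph{transition set} is
\begin{equation*}
\begin{split}
{\cal G}_t=\{(z,f_t(x,u)):\ &x\in{\cal X}_t,\ u\in{\cal U}_t,\\ &f_t(x,u)\in{\cal X}_{t+1}\},
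\end{split}
\end{equation*}
and ${\cal Z}_t$ is its projection on $z$. The next three assumptions hold throughout.

\begin{assumption}\label{ass:sys}
The sets ${\cal X}_t$ and ${\cal U}_t$ are compact and convex. Either every $f_t$ is affine and $z=(x,u)$, or every $f_t$ is continuous, $z=x$, and every ${\cal G}_t$ is convex.
\end{assumption}

\begin{assumption}\label{ass:cost}
Each $h_t$ is a real-valued strictly convex function of $z$, and is nonnegative on ${\cal Z}_t$.
\end{assumption}

In both cases ${\cal G}_t$ is compact and convex. The second case covers the nonlinear systems of~\cite[Assumptions~3 and~4]{scianca}.

A \emph{path} on $[a,b]$ is a sequence $(z_a,\dots,z_{b-1},x_b)$ with $(z_k,x_{k+1})\in{\cal G}_k$, where $x_k$ is the state component of $z_k$ for $k<b$. Its cost is $\sum_{k=a}^{b-1}h_k(z_k)$. A \emph{$qP$-orbit} is a path of length $qP$ with $x_b=x_a$, extended periodically. We denote by $J^*$ the least cost of a $P$-orbit.

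\begin{assumption}\label{ass:init}
On $[0,P]$ the system follows a given $P$-orbit, whose cost is $J^0$.
\end{assumption}

Let $W_t^r(x,y)$ be the least cost of a path on $[t,t+r]$ from $x$ to $y$, with value $+\infty$ if there is none. A path that attains it is \emph{minimal}. We call $t$ \emph{$r$-connected} if $W_t^r$ is finite on ${\cal X}_t\times{\cal X}_{t+r}$. We call $W_t^r$ \emph{$L$-Lipschitz} if
\begin{equation*}
|W_t^r(x,y)-W_t^r(x',y')|\le L(|x-x'|+|y-y'|)
\end{equation*}
whenever both values are finite. Norms are Euclidean, and $\rho$ is the largest diameter of the sets ${\cal X}_t$.

\begin{lemma}\label{lem:hoffman}
If all ${\cal G}_t$ are polytopes, then $W_t^r$ is $L$-Lipschitz for some $L$. This remains true with any real-valued convex stage costs in place of the $h_k$.
\end{lemma}
\begin{proof}
The paths form a polytope, on which the cost is Lipschitz. By Hoffman's theorem~\cite{hoffman}, the distance from a point to the solution set of a feasible system of linear inequalities is at most the residual times a constant that depends only on the matrix. Hence a minimal path from $x$ to $y$ is within $O(|x-x'|+|y-y'|)$ of a path from $x'$ to $y'$, and conversely.
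\end{proof}

\section{Controller Design}

This section recalls the controller of~\cite{scianca}. Fix a horizon $1\le N<P$. Whenever $t$ is the current time, we write
\begin{equation*}
s=t+N .
\end{equation*}

\subsection{Safe Set and Return Cost}

The closed-loop cost between two times is
\begin{equation*}
C(a,b)=\sum_{k=a}^{b-1}h_k(z_k).
\end{equation*}
The safe set at time $t$ is the convex hull of the recorded states $x_{s-jP}$, $1\le j\le\lfloor s/P\rfloor$. The state with \emph{lag} $j$ has the return cost $C(s-jP,t)$.

\subsection{LMPC Formulation}

At each time $t\ge P$ the controller solves
\begin{equation}\label{eq:lmpc}
\begin{split}
V_t=\min\ &\sum_{k=t}^{s-1}h_k(z_{k|t})+\sum_j\lambda_jC(s-jP,t)\\
\text{s.t. }\ &(z_{t|t},\dots,z_{s-1|t},x_{s|t})\text{ is a path},\\
&x_{t|t}=x_t,\quad x_{s|t}=\textstyle\sum_j\lambda_jx_{s-jP},\\
&\lambda_j\ge0,\quad\textstyle\sum_j\lambda_j=1 .
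\end{split}
\end{equation}
From now on $z_{k|t}$, $x_{k|t}$ and $\lambda^t$ denote an optimal solution, with ties broken arbitrarily. Its path, the \emph{plan}, is minimal. The first transition is applied, so $z_t=z_{t|t}$ and $x_{t+1}=x_{t+1|t}$. Unavailable lags have weight zero. We also define
\begin{equation*}
z_{s|t}=\sum_j\lambda^t_jz_{s-jP},\qquad D_t=V_t-V_{t+1}.
\end{equation*}
The \emph{candidate} at time $t+1$ consists of the weights $\lambda^t$ and the path
\begin{equation}\label{eq:cand}
\Big(z_{t+1|t},\dots,z_{s|t},\ \sum_j\lambda^t_jx_{s+1-jP}\Big).
\end{equation}

\section{Properties}

\subsection{Agreement of predictions and closed loop}

Feasibility and monotonicity in the next lemma, and the use of~\eqref{eq:cand} to prove them, are from~\cite{scianca}. We also need the size of the decrease.

\begin{lemma}\label{lem:descent}
For all $t\ge P$, problem~\eqref{eq:lmpc} is feasible, $D_t\ge0$, and
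\begin{equation}\label{eq:fold}
J^*\le J^*\sum_jj\lambda_j^t\le V_t\le J^0 .
\end{equation}
For each $\epsilon>0$ there is $\beta(\epsilon)>0$ such that
\begin{equation}\label{eq:jensen}
D_t\ge\beta(\epsilon)\sum_{j:\,|z_{s-jP}-z_{s|t}|\ge\epsilon}\lambda_j^t,
\end{equation}
and such that $D_t\ge\beta(\epsilon)$ if $|z_{k|t+1}-z_{k|t}|\ge\epsilon$ for some $t<k\le s$. If all $h_k$ are $\mu$-strongly convex, then
\begin{equation}\label{eq:strong}
D_t\ge\frac\mu2\sum_{k=t+1}^{s}|z_{k|t+1}-z_{k|t}|^2 .
\end{equation}
\end{lemma}
\begin{proof}
At $t=P$, repeating the initial orbit with $\lambda_1=1$ is feasible and costs $J^0$. The candidate is feasible at $t+1$ because ${\cal G}_s$ is convex. Its cost is $V_t-\Gamma_t$, where
\begin{equation*}
\Gamma_t=\sum_j\lambda_j^th_s(z_{s-jP})-h_s(z_{s|t}).
\end{equation*}
Let $R_k(z,z')=h_k(z')-h_k(z)-h_k'(z;z'-z)$, where $h'_k$ is the directional derivative. Since $h_s'(z;\cdot)$ is sublinear, $\Gamma_t\ge\sum_j\lambda^t_jR_s(z_{s|t},z_{s-jP})$. At time $t+1$, the derivative of the objective from the optimum toward the candidate is nonnegative. Therefore
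\begin{equation*}
D_t\ge\sum_j\lambda^t_jR_s(z_{s|t},z_{s-jP})+\sum_{k=t+1}^sR_k(z_{k|t+1},z_{k|t}).
\end{equation*}
By convexity,
\begin{equation*}
R_k(z,z')\ge h_k(z)+h_k(z')-2h_k(\tfrac{z+z'}2)\ge0 .
\end{equation*}
By strict convexity and compactness, the middle expression has a lower bound $\beta(\epsilon)>0$ over all $k$ and all $z,z'\in{\cal Z}_k$ with $|z-z'|\ge\epsilon$. Strong convexity gives $R_k\ge\frac\mu2|z-z'|^2$. This proves the claims on $D_t$, and $V_t\le J^0$.

It remains to bound $V_t$ from below. For each $j$, join the recorded path on $[s-jP,t]$ to the plan. The result has $j$ transitions in each phase. Add the transitions of all these paths, phase by phase, with weights $\lambda^t_j$, and divide by $m=\sum_jj\lambda^t_j\ge1$. We obtain one element of each ${\cal G}_k$. Each of them ends where the next one starts; at the phase of $s$ this is the terminal constraint in~\eqref{eq:lmpc}. They form a $P$-orbit, whose cost is at most $V_t/m$ by convexity.
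\end{proof}

Thus $V_t$ decreases to a limit $V_\infty$, and $\sum_tD_t\le J^0-J^*$.

\begin{theorem}[Asymptotic agreement]\label{th:general}
Let Assumptions~\ref{ass:sys}--\ref{ass:init} hold. Then, as $t\to\infty$,
\begin{gather}
\max_{t\le k\le s}|z_{k|t}-z_k|\to0,\label{eq:agree}\\
V_t-\sum_j\lambda_j^tC(s-jP,s)\to0 .\label{eq:identity}
\end{gather}
In particular $\limsup_tC(t,t+P)\le V_\infty\le J^0$. If $J^0<2J^*$, then also $z_{t+P}-z_t\to0$.
\end{theorem}
\begin{proof}
Since $D_t\to0$, Lemma~\ref{lem:descent} gives $\max_{t<k\le s}|z_{k|t+1}-z_{k|t}|\to0$. At most $N$ such differences lead from $z_{k|t}$ to $z_{k|k}=z_k$, which proves~\eqref{eq:agree}. The cost of the plan is therefore $C(t,s)+o(1)$, which is~\eqref{eq:identity}. As $h_k\ge0$, the sum in~\eqref{eq:identity} is at least $C(s-P,s)$.

If $J^0<2J^*$, then~\eqref{eq:fold} gives
\begin{equation*}
\lambda_1^t\ge2-\sum_jj\lambda_j^t\ge2-J^0/J^*>0 .
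\end{equation*}
Hence $z_{s-P}-z_{s|t}\to0$ by~\eqref{eq:jensen}, and~\eqref{eq:agree} finishes the proof.
\end{proof}

We recover the identity of~\cite[Theorem~3]{scianca}, now for nonlinear systems as well.

\begin{corollary}
If $z_t$ is $P$-periodic for $t\ge c\ge0$, then $V_t=C(t,t+P)$ for all $t\ge c+P$.
\end{corollary}
\begin{proof}
Repeating the previous cycle with $\lambda_1=1$ gives $V_t\le C(t,t+P)$. Theorem~\ref{th:general} gives $C(t,t+P)\le V_\infty\le V_t$.
\end{proof}

\begin{remark}\label{rem:scope}
Take $x_{t+1}=x_t+u_t$, $|x|\le1$, $|u|\le2$, $h=x^2+u^2$, $N=2$ and the initial orbit $x\equiv1$. Then $x_{t+1}=(x_t+x_{t+2|t})/3>0$. By~\eqref{eq:agree}, $\limsup x_t\le\frac23\limsup x_t$. So $x_t\to0$, but the closed loop never becomes periodic.

A sign condition on the cost is needed, also in~\cite[Theorem~3]{scianca}. With the cost $h-1$ and the initial orbit $x\equiv0$, every period costs $-P$ while $V_t=-P\lfloor s/P\rfloor$.

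For linear systems with closed constraints and coercive costs, compactness is no restriction, because all plans stay in the sets $\{h_k\le J^0\}$.
\end{remark}

\subsection{Open-loop and closed-loop cost}

We now state the main result.

\begin{theorem}[Cost identity]\label{th:main}
Let Assumptions~\ref{ass:sys}--\ref{ass:init} hold and let every $W_t^N$ be $L$-Lipschitz. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] every $t$ is $N$-connected;
\item[(b)] some $t$ is $N$-connected, and $J^0<2J^*$;
\item[(c)] $\sum_{t=0}^{P-1}\min_{{\cal Z}_t}h_t>L\rho$.
\end{itemize}
Then there is a least integer $q\ge1$ such that $z_{t+qP}-z_t\to0$, and
\begin{equation}\label{eq:main}
\lim_{t\to\infty}C(t,t+qP)=\lim_{t\to\infty}V_t .
\end{equation}
In cases (b) and (c), $q=1$. If $q\ge2$, then $qJ^*<V_\infty\le J^0$. Finally, if $V_\infty>0$, there is $M$ such that
\begin{equation}\label{eq:lock}
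\lambda_j^t=0\ \text{ for all }j>M\text{ and all }t,\quad\sum_t(1-\lambda_q^t)<\infty .
\end{equation}
\end{theorem}
\begin{proof}
Each $h_t$ has at most one zero on ${\cal Z}_t$. If $V_\infty=0$, then $h_t(z_t)\to0$ by Theorem~\ref{th:general}. So $z_t$ approaches the $P$-periodic sequence of these zeros, and the claims hold with $q=1$. Assume from now on that $V_\infty>0$.

\emph{Cases (b) and (c).} Suppose that $\lambda_1=1$ is feasible at time $t$ and that
\begin{equation}\label{eq:latch}
C(s-jP,s-P)>L|x_{s-jP}-x_{s-P}|\quad\forall j\ge2 .
\end{equation}
The best cost with any feasible $\lambda$ exceeds the best cost with $\lambda_1=1$ by at least
\begin{equation*}
\sum_{j\ge2}\lambda_j\big[C(s-jP,s-P)-L|x_{s-jP}-x_{s-P}|\big].
\end{equation*}
So $\lambda_1^t=1$, and the candidate makes $\lambda_1=1$ feasible at $t+1$. In case (c), \eqref{eq:latch} always holds, and this induction starts at $t=P$.

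In case (b), $x_{i+P}-x_i\to0$ by Theorem~\ref{th:general}. Thus every limit of recorded paths on $[i,i+P]$, with $i\to\infty$ in a fixed phase, is a $P$-orbit. Hence there is $i_0$ with
\begin{equation*}
C(i,i+P)\ge J^*/2>L|x_{i+P}-x_i|\quad\forall i\ge i_0 .
\end{equation*}
Summing gives~\eqref{eq:latch} when $s-jP\ge i_0$. For the other lags, the left side of~\eqref{eq:latch} is at least $C(i_0,s-P)$, which exceeds $L\rho$ for large $t$. The induction starts at any large $N$-connected time.

In both cases $\lambda_1^t=1$ eventually, and \eqref{eq:agree} and~\eqref{eq:identity} give the claims with $q=1$. We treat case (a) in four steps.

\emph{Step 1: nearly closed cycles are not cheap.} We claim that there is $\sigma>0$ such that, for all $i\ge0$,
\begin{gather}
\mathrm{dist}\big((z_{i+P-1},x_i),{\cal G}_{i+P-1}\big)\le\sigma\notag\\
\Longrightarrow\quad C(i,i+P)\ge\sigma,\label{eq:one}\\
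C(i,i+2P)\ge\sigma .\label{eq:two}
\end{gather}
If~\eqref{eq:one} failed for every $\sigma$, a sequence of recorded paths on intervals $[i,i+P]$ of one phase would converge to a $P$-orbit of zero cost. We may take $i\ge1$, since $C(0,P)\ge V_\infty$. At $t=i+P-1$ we have
\begin{equation*}
V_\infty\le V_t\le W_t^N(x_t,x_{s-P})+C(s-P,t).
\end{equation*}
Both $t$ and $s-P$ lie in $[i,i+P-1]$. By continuity of $W^N_t$ the right side tends to zero, a contradiction.

Next suppose that $C(i,i+2P)\to0$ along a sequence of one phase. Then $z_i$ and $z_{i+P}$ tend to the same zero of $h_i$, so $x_i-x_{i+P}\to0$. This contradicts~\eqref{eq:one}. Decreasing $\sigma$ gives~\eqref{eq:two}.

\emph{Step 2: one lag carries almost all the weight.} Let $\lambda_j^t>0$ and $j'<j$. By (a), moving the weight of lag $j$ to lag $j'$ is feasible. This cannot lower the cost, so
\begin{equation}\label{eq:exchange}
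C(s-jP,s-j'P)\le L|x_{s-jP}-x_{s-j'P}| .
\end{equation}
With $j'=1$, \eqref{eq:two} yields $\lfloor(j-1)/2\rfloor\sigma\le L\rho$. This gives the bound $M$.

Put $\epsilon=\sigma/(2+2L)$. If the two states in~\eqref{eq:exchange} were less than $2\epsilon$ apart, the right side would be less than $\sigma$. The left side would be at least $\sigma$, by~\eqref{eq:one} if $j=j'+1$ and by~\eqref{eq:two} otherwise. Hence
\begin{equation}\label{eq:sep}
|x_{s-jP}-x_{s-j'P}|\ge2\epsilon\quad\text{if }\lambda^t_j>0,\ j'<j .
\end{equation}
So at most one state of positive weight is at distance less than $\epsilon$ from $x_{s|t}$. By~\eqref{eq:jensen}, for large $t$ there is exactly one, and its lag $q_t$ satisfies
\begin{equation}\label{eq:alpha}
1-\lambda^t_{q_t}\le D_t/\beta(\epsilon).
\end{equation}
Now \eqref{eq:jensen}, \eqref{eq:agree}, \eqref{eq:identity} and the bound $M$ give
\begin{equation}\label{eq:qt}
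z_s-z_{s-q_tP}\to0,\qquad C(s-q_tP,s)\to V_\infty .
\end{equation}

\emph{Step 3: the lag is eventually constant.} Suppose that $q_{t+1}>q_t$ for infinitely many $t$, and take limits along these times. Put $i=s+1-q_{t+1}P$. By~\eqref{eq:qt} at time $t+1$, $C(i,s+1)\to V_\infty$. By both parts of~\eqref{eq:qt} at time $t$, also $C(s+1-q_tP,s+1)\to V_\infty$. Hence
\begin{equation*}
C(i,s+1-q_tP)\to0 .
\end{equation*}
By~\eqref{eq:two}, eventually $q_{t+1}=q_t+1$, so $i+P-1=s-q_tP$. Then~\eqref{eq:qt} shows that $(z_{i+P-1},x_i)-(z_s,x_{s+1})\to0$. Since $(z_s,x_{s+1})\in{\cal G}_s$, this contradicts~\eqref{eq:one}. Thus $q_t$ is eventually non-increasing, hence eventually equal to some $q$.

\emph{Step 4: conclusion.} Asymptotic periodicity and~\eqref{eq:main} follow from~\eqref{eq:qt}, and~\eqref{eq:lock} follows from~\eqref{eq:alpha}. By~\eqref{eq:sep}, no smaller integer can replace $q$.

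Take a limit $\bar z$ of recorded paths on $[kqP,(k+1)qP]$, with $k\to\infty$ along a subsequence. It is a $qP$-orbit of cost $V_\infty$. If $q\ge2$, its $q$ cycles are distinct by~\eqref{eq:sep}. Their average is a $P$-orbit, whose cost is less than $V_\infty/q$ by strict convexity. So $qJ^*<V_\infty$.
\end{proof}

\subsection{Convergence to an orbit}

Asymptotic periodicity still allows a slow drift. In the polytopic case we exclude it without any constraint qualification, and without knowing whether the limit is optimal.

\begin{assumption}\label{ass:poly}
Each ${\cal G}_t$ is a polytope, and $h_t=\phi_t+\psi_t$, where $\phi_t$ is strictly convex and continuously differentiable and $\psi_t$ is a maximum of finitely many affine functions. Both are $P$-periodic.
\end{assumption}

Given a $qP$-periodic sequence $\bar z$, consider the Bregman distances
\begin{equation*}
b_k(z)=\phi_k(z)-\phi_k(\bar z_k)-\nabla\phi_k(\bar z_k)^\top(z-\bar z_k).
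\end{equation*}
They are convex, and positive except at $\bar z_k$. The next lemma shows that near $\bar z$ they can be added to the cost without changing the minimal paths.

\begin{lemma}\label{lem:reflect}
Under Assumption~\ref{ass:poly} there is $r>0$ with the following property. Every minimal path of length $N$ whose stages satisfy $|z_k-\bar z_k|\le r$ is also minimal for the stage costs $h_k+b_k$.
\end{lemma}
\begin{proof}
It suffices to treat one starting time modulo $qP$. Write a path as a vector $w$, and its two endpoints as $Ew$. Let $\Phi(w)=\sum_k\phi_k(z_k)$. Let $\Psi$ be $\sum_k\psi_k(z_k)$ plus the indicator function of the polytope of paths. The subdifferential sum rule needs no interiority condition for polyhedral terms~\cite[Theorem~23.8]{rockafellar}. So $w$ is minimal if and only if
\begin{equation*}
v:=-\nabla\Phi(w)\in S(w):=\partial\Psi(w)+\mathrm{range}\,E^\top .
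\end{equation*}
The set $S(w)$ is a polyhedron, determined by the constraints and affine pieces that are active at $w$. Only finitely many such sets occur. Fix a finite list of defining inequalities for each.

Let $\bar v$ be the value of $-\nabla\Phi$ at the stages $\bar z_k$. Adding the $b_k$ replaces $v$ by $2v-\bar v$ and leaves $S(w)$ unchanged. Consider a defining inequality $a^\top v\le c$ of $S(w)$. If $a^\top\bar v\ge c$, then $a^\top(2v-\bar v)\le c$. If $a^\top\bar v<c$, the same holds once $v$ is close enough to $\bar v$. There are finitely many inequalities and $\nabla\Phi$ is continuous, so one $r>0$ ensures $2v-\bar v\in S(w)$.
\end{proof}

\begin{theorem}[Convergence]\label{th:conv}
Let Assumptions~\ref{ass:sys}--\ref{ass:poly} hold, let $L$ be a common Lipschitz constant of the $W^N_t$ from Lemma~\ref{lem:hoffman}, and let one of (a), (b), (c) hold. With $q$ as in Theorem~\ref{th:main}, there is a $qP$-orbit $\bar z$ of cost $V_\infty$ such that $z_t-\bar z_t\to0$.
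\end{theorem}
\begin{proof}
The case $V_\infty=0$ was settled in the proof of Theorem~\ref{th:main}. Otherwise $\alpha_t=1-\lambda_q^t$ is summable. For large $t$ define a list $\zeta^t$ of $qP$ stages by
\begin{equation*}
\zeta_k^t=\begin{cases}z_k,&s-qP\le k<t,\\ z_{k|t},&t\le k<s.\end{cases}
\end{equation*}
For $qP$-periodic stage costs $g$, put $U_t^g=\sum_kg_k(\zeta_k^t)$. By~\eqref{eq:lock}, $U_t^h=V_t+O(\alpha_t)\to V_\infty$.

Choose times $t_i\to\infty$, congruent modulo $qP$, along which $\zeta^{t}$ converges. Let $\bar z$ be the periodic extension of the limit, and define $b$ from it. Then $U^b_{t_i}\to0$. Take $r$ from Lemma~\ref{lem:reflect}. By compactness there is $\theta>0$ such that $U^b_t\le\theta$ implies $|\zeta^t_k-\bar z_k|\le r/2$ for all $k$.

Suppose that $t$ is large and $U_t^b\le\theta$. We have $z_{s|t}=z_{s-qP}+O(\alpha_t)$, and the stages of the plan at $t+1$ differ from those of~\eqref{eq:cand} by $o(1)$. So that plan is within $r$ of $\bar z$, and by Lemma~\ref{lem:reflect} it is minimal for $g=h+b$.

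This plan and~\eqref{eq:cand} start at the same state, and end at most $\rho(\alpha_t+\alpha_{t+1})$ apart. Lemma~\ref{lem:hoffman}, applied to $g$, gives
\begin{equation*}
\sum_{k=t+1}^sg_k(z_{k|t+1})\le\sum_{k=t+1}^sg_k(z_{k|t})+O(\alpha_t+\alpha_{t+1}).
\end{equation*}
Add the recorded terms $g_k(z_k)$ for $s-qP<k\le t$, and use $g_s(z_{s|t})=g_{s-qP}(z_{s-qP})+O(\alpha_t)$. For a constant $K$ independent of $t$ we obtain
\begin{equation}\label{eq:fejer}
U_{t+1}^h+U_{t+1}^b\le U_t^h+U_t^b+K(\alpha_t+\alpha_{t+1}).
\end{equation}

We finish in the usual way for quasi-Fej\'er sequences~\cite{combettes}. The numbers
\begin{equation*}
\eta_i=U^b_{t_i}+\sup_{t\ge t_i}|U_t^h-U_{t_i}^h|+2K\sum_{t\ge t_i}\alpha_t
\end{equation*}
tend to zero. For large $i$ we have $\eta_i\le\theta$, and summing~\eqref{eq:fejer} from $t_i$ shows by induction that $U_t^b\le\eta_i$ for all $t\ge t_i$. Hence $U_t^b\to0$ and $z_t-\bar z_t\to0$. Since the ${\cal G}_t$ are closed, $\bar z$ is an orbit. Its cost is $V_\infty$ by~\eqref{eq:main}.
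\end{proof}

\begin{corollary}
Let Assumptions~\ref{ass:sys}--\ref{ass:poly} hold, and run the controller with the stage costs $h_t+c$, where $c>L\rho/P$. Then the closed loop converges to a $P$-orbit that is no worse than the initial one, and~\eqref{eq:main} holds with $q=1$ for the shifted costs.
\end{corollary}
\begin{proof}
The shift changes neither $L$ nor the ordering of $P$-orbits by cost, and it makes (c) hold.
\end{proof}

This corollary applies to every horizon $N<P$ and needs no controllability.

\subsection{Distance from the optimum}

We now compare the closed loop with an optimal $P$-orbit $z^*$. The proof is a turnpike argument in the tradition of~\cite{grune}, with a weighted summation modeled on Caccioppoli's inequality.

\begin{theorem}[Performance]\label{th:gap}
Let Assumptions~\ref{ass:sys}--\ref{ass:init} hold and let all $h_t$ be $\mu$-strongly convex. Suppose that every $t$ is $\nu$-connected, every $W_t^\nu$ is $L$-Lipschitz, and $N\ge4\nu$. Put $\kappa=\rho+4L/\mu$. Then, for all $T\ge1$,
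\begin{equation}\label{eq:regret}
\begin{split}
&\sum_{t=P}^{P+T-1}\big[h_t(z_t)-h_t(z_t^*)\big]\\
&\quad\le\frac{128L\kappa\,T}{N^2}+L\sqrt{\frac{8T(J^0-J^*)}{\mu N}}+4L\rho .
\end{split}
\end{equation}
Moreover, Theorem~\ref{th:main} applies and $(q-1)J^*\le16L\kappa/N$. In particular $q=1$ for every initial orbit if $NJ^*>16L\kappa$.
\end{theorem}
\begin{proof}
For $r\ge\nu$, every $t$ is $r$-connected and $W_t^r$ is $L$-Lipschitz. Indeed, paths of any length leave every admissible state, and either endpoint can be changed by replacing the first or the last $\nu$ steps. In particular (a) holds. Pieces of a plan are minimal, and so are pieces of $z^*$ of length at most $P$.

\emph{Step 1: the middle of a plan.} Fix $t$ and put $\delta_r=|x_{t+r|t}-x^*_{t+r}|$ and
\begin{equation*}
E_t(a,b)=\sum_{k=t+a}^{t+b-1}\big[h_k(z_{k|t})-h_k(z_k^*)\big].
\end{equation*}
For $0\le a<b\le N$ with $b-a\ge\nu$, the Lipschitz property gives
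\begin{equation}\label{eq:E}
|E_t(a,b)|\le L(\delta_a+\delta_b).
\end{equation}
On this interval, mix the plan and $z^*$ with weights $\theta$ and $1-\theta$. The excess cost of the mixture over $z^*$ is at least $-\theta L(\delta_a+\delta_b)$ and at most $\theta E_t(a,b)-\frac\mu2\theta(1-\theta)\sum_{r=a}^{b-1}\delta_r^2$. Divide by $\theta$, let $\theta\to0$, and use~\eqref{eq:E} and $\delta_b^2\le\rho\delta_b$. This gives
\begin{equation}\label{eq:cacc}
\sum_{r=a}^b\delta_r^2\le\kappa(\delta_a+\delta_b).
\end{equation}

Let $m=\lceil N/4\rceil$, and let $a_i=\nu+i-1$ and $b_i=N-i+1$ for $1\le i\le m$. These intervals are nested, and $b_i-a_i>N/4\ge\nu$. Put $B=\sum_ii(\delta_{a_i}+\delta_{b_i})$. Multiply~\eqref{eq:cacc} for $(a_i,b_i)$ by $i$ and sum. Each of $\delta_{a_i}^2$ and $\delta_{b_i}^2$ receives the weight $i(i+1)/2$, so
\begin{equation*}
\sum_ii^2(\delta_{a_i}^2+\delta_{b_i}^2)\le2\kappa B .
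\end{equation*}
By the Cauchy--Schwarz inequality, $B^2\le4m\kappa B$. Thus $B\le4m\kappa$.

Let $\Omega=\sum_ii(b_i-a_i)\ge m(m+1)N/8$, and define
\begin{equation*}
\omega_r=\frac1\Omega\sum_{i:\,a_i\le r<b_i}i,\qquad\nu\le r<N .
\end{equation*}
These weights sum to one and are at most $4/N$. By~\eqref{eq:E},
\begin{equation}\label{eq:middle}
\sum_r\omega_rE_t(r,r+1)\le\frac{LB}{\Omega}\le\frac{128L\kappa}{N^2}.
\end{equation}

\emph{Step 2: the closed loop.} Let $\nu\le r<N$. On $[t+1,t+r+1]$, the plans made at $t$ and $t+1$ are minimal and start at $x_{t+1}$. Let $d_{t,r}$ be the distance between their states at time $t+r+1$. Then $E_{t+1}(0,r)\le E_t(1,r+1)+Ld_{t,r}$, that is,
\begin{equation*}
\begin{split}
E_t(0,1)\le{}&E_t(0,r)-E_{t+1}(0,r)\\&+E_t(r,r+1)+Ld_{t,r}.
\end{split}
\end{equation*}
Average with the weights $\omega_r$ and sum over $t$. The first two terms on the right telescope, and contribute at most $4L\rho$ by~\eqref{eq:E}. The third is bounded by~\eqref{eq:middle}. By~\eqref{eq:strong},
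\begin{equation*}
\sum_r\omega_rd_{t,r}\le\Big(\frac4N\sum_rd_{t,r}^2\Big)^{1/2}\le\sqrt{\frac{8D_t}{\mu N}} .
\end{equation*}
The sum of $T$ terms $\sqrt{D_t}$ is at most $\sqrt{T(J^0-J^*)}$, and~\eqref{eq:regret} follows.

\emph{Step 3: the bound on $q$.} Let $q\ge2$, and take the orbit $\bar z$ from Step~4 of the proof of Theorem~\ref{th:main}. Let $\hat z$ be the average of its $q$ cycles. With sums over $qP$ consecutive times, strong convexity gives
\begin{equation*}
V_\infty-qJ^*\ge\frac\mu2\sum_k|\bar z_k-\hat z_k|^2\ge\frac\mu8\sum_k|\bar x_k-\bar x_{k-P}|^2 .
\end{equation*}
By~\eqref{eq:main} and~\eqref{eq:regret}, the left side is at most $128L\kappa qP/N^2$. Since $4L/\mu\le\kappa$, the mean of $|\bar x_k-\bar x_{k-P}|$ is at most $16\kappa/N$. Pass to the limit in~\eqref{eq:exchange} with $j=q$ and $j'=1$, and average over $s$ modulo $qP$. This gives $(q-1)V_\infty/q\le16L\kappa/N$. Finally $V_\infty/q\ge J^*$.
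\end{proof}

\section{Examples}

We give three examples in which the closed loop can be determined exactly. All have linear dynamics, polytopic constraints and a strongly convex quadratic cost.

The first two use a controller that keeps postponing an expensive transition, an effect known from economic MPC on graphs~\cite{muller,kohler}. Take $N=2$, $P\ge3$, and a directed graph with tolls $\tau_e\ge0$. The state $x\ge0$ assigns a mass to each vertex. The input lists the mass $u_e\in[0,1]$ that enters each edge $e$ and the mass $v_e\in[0,1]$ that comes out of it:
\begin{equation*}
x_a=\sum_{e\text{ leaves }a}u_e,\qquad x_a^+=\sum_{e\text{ enters }a}v_e .
\end{equation*}
To impose the first relation in the format of Section~\ref{sec:problem}, we store its residual in extra components of the state, constrained to be zero. For a small $\epsilon>0$, the cost is
\begin{equation*}
h=1+\sum_e\tau_eu_e+\epsilon\big(|x|^2+|u|^2+|v|^2-3\big).
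\end{equation*}
In the initial orbit, a unit mass visits the vertices $P,1,2,\dots,P$ at the times $0,1,\dots,P$.

Suppose that up to time $t$ a unit mass has moved along a walk, and that every feasible point of~\eqref{eq:lmpc} has $v=u$. An \emph{option} is a lag $j$ together with a walk of two edges from the vertex of $x_t$ to that of $x_{t+2-jP}$. Its cost is $jP$ plus the tolls on these two edges and those paid since time $t+2-jP$. Splitting the flows proportionally writes every feasible point as a convex combination of options.

Let the cheapest option beat all others by at least $\gamma$, and let it have weight $1-\xi$. The affine part of the objective then exceeds that of this option by at least $\gamma\xi$. The six entries of $x,u,v$ that equal one in this option are at least $1-\xi$, so the quadratic part falls by at most $12\epsilon\xi$. Hence the cheapest option is the unique solution if $12\epsilon<\gamma$.

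\subsection{Linear system with a subharmonic limit}

Fix $q\ge2$ and $0<\eta\le1$. The vertices are $1,\dots,qP$, the total mass is one, and $v=u$. The \emph{forward} edges $a\to a+1$ and $qP\to1$ have no toll. For $P\le a<qP$, the \emph{back} edge $a\to a+1-P$ has toll $(q-1)P+\eta/a$. Every other ordered pair of vertices is an edge with toll $qP$. Any state can be reached from any other in one step, so (a) holds.

We show by induction that the mass moves forward at every time $t\ge P$. If $t+2\le qP$, vertex $t+2$ has not been visited, so every option pays a toll. With $j=1$, going forward and then back costs $qP+\eta/(t+1)$, and going back and then forward costs $qP+\eta/t$. Every other option costs at least $(q+1)P$.

If $t+2>qP$, going forward twice with $j=q$ costs $qP$. Every other option costs at least $qP+\eta/(qP)$. So the claim holds when $12\epsilon<\eta/(qP)^2$.

From time $1$ on, the closed loop has least period $qP$. Also $J^0=qP+\eta/P$ and $J^*\ge P(1-3\epsilon)$. Letting $\eta,\epsilon\to0$ shows that the threshold $J^0>qJ^*$ in Theorem~\ref{th:main} cannot be raised for any $q\ge2$. With $q=2$, the same example shows that the factor two in Theorem~\ref{th:general} is sharp.

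\subsection{Linear system in which the two costs differ}\label{sec:failure}

Now the vertices are $1,\dots,6P$ and the total mass is at most one. The forward edges $a\to a+1$ and $6P\to4P+1$ have no toll. The only other edges are the back edges
\begin{align*}
&a\to a+1-P,&&\text{toll }P+1/a,&&P\le a<2P,\\
&a\to a+1-2P,&&\text{toll }1/a,&&2P\le a<6P .
\end{align*}
On forward edges that leave a vertex $a>4P$ we allow $0\le v_e\le2u_e$. Elsewhere $v_e=u_e$. Let $12\epsilon<1/(6P)^2$.

For $P\le t\le6P-2$, assume inductively that a unit mass has moved forward to vertex $t$. The only edges within reach that could change the mass are $t\to t+1$ and $t+1\to t+2$. Nothing may arrive at the unvisited vertex $t+2$, the terminal mass is one, and the intermediate mass is at most one. This forces $v=u$. Going forward and then back costs $2P+1/(t+1)$, going back and then forward costs $2P+1/t$, and every other option costs at least $3P$. So the unit mass moves forward again.

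Put $y_k=1$ for $k\le6P-1$. We claim that for $t\ge6P-1$ the state keeps moving forward on a single vertex, congruent to the time modulo $2P$, with mass
\begin{equation}\label{eq:mass}
y_{t+1}=\tfrac12y_{t+2-2P}.
\end{equation}
This sequence is positive and non-increasing. Assume the claim up to time $t$, and put $y=y_{t+2-2P}$. Every edge within reach increases the vertex number by one modulo $2P$. The state $x_{t+2-P}$ has positive mass in another residue class, so every feasible point has $\lambda_1=0$.

Consider the feasible point that has $\lambda_2=1$ and goes forward twice, with masses $y_t$, $y/2$, $y$. For any other feasible point, let $\xi$ be $1-\lambda_2$ plus its total flow on back edges. Its affine cost is larger by at least $\xi/(6P)$.

At least $\lambda_2y$ must reach the vertex of $x_{t+2-2P}$. Any route to it other than the two forward edges uses a back edge and conserves mass. So at least $y-\xi$ arrives by the forward edges. It follows that none of the six nonzero entries of $x,u,v$ in the proposed point decreases by more than $\xi$, and the quadratic cost falls by at most $12\epsilon\xi$. Thus $\xi=0$ at the optimum. Then no entry decreases, and the proposed point is the unique solution. This proves~\eqref{eq:mass}.

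The closed loop converges geometrically to the origin, which is the optimal $P$-orbit, with $J^*=P(1-3\epsilon)$. Yet $\lambda_2^t=1$ for large $t$, so
\begin{equation*}
C(t,t+P)\to J^*,\qquad V_t\to2J^* .
\end{equation*}
Conditions (a)--(c) therefore cannot all be dropped from Theorem~\ref{th:main}, even if convergence is assumed.

\subsection{Linear system with a gap of order $N^{-2}$}

Let $x_{t+1}=-x_t+u_t$, with $|x|\le1$, $0\le u\le2$ and $h=x^2+u^2+u$. Any two states can be joined in two steps through $x=1$. So Theorem~\ref{th:gap} applies for $N\ge8$, with constants independent of $N$ and $P$, and $J^*=0$.

Take $P>N$ even, $\delta=1/(N-1)$, and the initial orbit $x_t=(-1)^t\delta$, $u_t=0$. While the system follows this orbit, each safe set is a single point. Write the states of a feasible path as $(-1)^k(\delta+e_k)$, with $e_t=e_s=0$. Since $u_k\ge0$, we have $u_k=|e_{k+1}-e_k|$. The cost of the path exceeds $N\delta^2$ by at least
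\begin{equation*}
\sum_k|e_{k+1}-e_k|+2\delta\sum_ke_k+\sum_ke_k^2\ \ge\ \sum_ke_k^2,
\end{equation*}
because the first sum is at least $2\max_k|e_k|$ and at most $N-1$ of the $e_k$ are nonzero. So the controller stays on the initial orbit forever, with average cost $(N-1)^{-2}$. The exponent of $N$ in the leading term of~\eqref{eq:regret} is sharp.

\section{Conclusions}

For periodic LMPC with compact convex transition sets and nonnegative strictly convex costs, we derived the identity between open-loop and closed-loop cost from conditions on the problem data. Under Lipschitz reachability it holds over $q$ periods, with a sharp bound on $q$ in terms of the initial cost. For polytopic problems with differentiable plus piecewise affine costs, the same conditions give convergence to a single orbit, which need not be optimal. We have not obtained a rate for this convergence, and we do not know whether polytopic problems always converge when none of (a)--(c) holds.

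\begin{thebibliography}{99}

\bibitem{bristow}
D.~A. Bristow, M.~Tharayil, and A.~G. Alleyne, ``A survey of iterative learning control,'' \emph{IEEE Control Systems Magazine}, vol.~26, no.~3, pp. 96--114, 2006.

\bibitem{hillerstrom}
G.~Hillerstr\"om and K.~Walgama, ``Repetitive control theory and applications -- a survey,'' \emph{IFAC Proceedings Volumes}, vol.~29, no.~1, pp. 1446--1451, 1996.

\bibitem{zanon}
M.~Zanon, L.~Gr\"une, and M.~Diehl, ``Periodic optimal control, dissipativity and MPC,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~6, pp. 2943--2949, 2017.

\bibitem{mair}
J.~Mair, L.~Schwenkel, M.~A. M\"uller, and F.~Allg\"ower, ``On stability and non-averaged performance of economic MPC with terminal conditions for optimal periodic operation,'' arXiv:2604.12840, 2026.

\bibitem{kohler}
J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Periodic optimal control of nonlinear constrained systems using economic model predictive control,'' arXiv:2005.05245, 2020.

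\bibitem{muller}
M.~A. M\"uller and L.~Gr\"une, ``Economic model predictive control without terminal constraints for optimal periodic behavior,'' \emph{Automatica}, vol.~70, pp. 128--139, 2016.

\bibitem{schwenkel}
L.~Schwenkel, A.~Hadorn, M.~A. M\"uller, and F.~Allg\"ower, ``Linearly discounted economic MPC without terminal conditions for periodic optimal operation,'' arXiv:2205.03118, 2022.

\bibitem{rosolia}
U.~Rosolia and F.~Borrelli, ``Learning model predictive control for iterative tasks. A data-driven control framework,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, no.~7, pp. 1883--1896, 2018.

\bibitem{licq}
U.~Rosolia, Y.~Lian, E.~T. Maddalena, G.~Ferrari-Trecate, and C.~N. Jones, ``On the optimality and convergence properties of the iterative learning model predictive controller,'' \emph{IEEE Transactions on Automatic Control}, vol.~68, no.~1, pp. 556--563, 2023.

\bibitem{long}
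Y.~Long, L.~Xie, and S.~Liu, ``Iterative learning economic model predictive control,'' arXiv:1801.02969, 2018.

\bibitem{scianca}
N.~Scianca, U.~Rosolia, and F.~Borrelli, ``Learning model predictive control for periodic repetitive tasks,'' in \emph{European Control Conference}, 2020, pp. 29--34. Numbering follows arXiv:1911.07535.

\bibitem{tseng}
P.~Tseng, ``Convergence of a block coordinate descent method for nondifferentiable minimization,'' \emph{Journal of Optimization Theory and Applications}, vol.~109, no.~3, pp. 475--494, 2001.

\bibitem{bolte}
J.~Bolte and E.~Pauwels, ``Curiosities and counterexamples in smooth convex optimization,'' arXiv:2001.07999, 2020.

\bibitem{hoffman}
A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, vol.~49, no.~4, pp. 263--265, 1952.

\bibitem{rockafellar}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

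\bibitem{combettes}
P.~L. Combettes, ``Quasi-Fej\'erian analysis of some optimization algorithms,'' in \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}. Elsevier, 2001, pp. 115--152.

\bibitem{grune}
L.~Gr\"une, ``Economic receding horizon control without terminal constraints,'' \emph{Automatica}, vol.~49, no.~3, pp. 725--734, 2013.

\end{thebibliography}

\end{document}
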